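# Testing Membership in Matroid Polyhedra by Repeated Greedy Passes

Claude

*Autonomous unpublished manuscript*

Cunningham proved that membership of a real vector $x$ in the independent set polytope of a matroid on $n$ elements can be decided in strongly polynomial time, using an independence oracle and only additions, subtractions, and comparisons. We give a short new proof. The algorithm makes at most $n^2$ greedy passes through the elements, giving priority to those which have most often fallen short. Neither it nor its analysis uses circuits, exchanges, or augmenting paths. For $x\geq 0$ it returns either a most violated rank inequality or an expression for $x$ as a convex combination of at most $n^3+1$ independent sets, with coefficients that are integer combinations of $1$ and the components of $x$.

## 1. INTRODUCTION

Throughout, $M$ is a matroid with rank function $r$ on a set $E$ of $n\geq 1$ elements, and $P$ is the convex hull of its independent sets. (We identify a set with its incidence vector, write $y(A)$ for $\sum(y_e: e\in A)$, and write $X+e$ for $X\cup\{e\}$.) The purpose of this paper is to give a simple proof of Cunningham's theorem [2] that the question "is $x$ in $P$?" can be answered by a strongly polynomial combinatorial algorithm. The background consists of two results of Edmonds [3]. We do not assume them; both will follow from the algorithm.

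**THEOREM 1.1.** *A vector $x$ belongs to $P$ if and only if $x\geq 0$ and $x(A)\leq r(A)$ for every $A\subseteq E$.*

**THEOREM 1.2.** *If $x\geq 0$, then*
$$\max(y(E): y\in P,\ y\leq x)=\min(r(A)+x(E\setminus A): A\subseteq E).$$

Here is the main theorem. It combines the algorithmic result of [2, Section 4] with the discreteness result [2, Theorem 1.3], where the bound in (i) is $n^4+1$.

**THEOREM 1.3.** *There is an algorithm which, given an independence oracle for $M$ and a real vector $x\geq 0$, finds a set $A\subseteq E$ and a convex combination $y=\sum(\lambda_iI_i: i\in J)$ of independent sets such that*
$$y\leq x\qquad\text{and}\qquad y(E)=r(A)+x(E\setminus A).$$
*Moreover:*

(i) *$|J|\leq n^3+1$.*

(ii) *Every $\lambda_i$ is an integer combination of $1$ and the components of $x$.*

(iii) *The algorithm uses $O(n^6)$ independence tests, $O(n^6)$ additions, subtractions, and comparisons of real numbers, and $O(n^7)$ steps of bookkeeping, whatever $x$ may be. If $x$ is rational, all numbers computed have size polynomial in that of $x$.*

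This settles the membership problem. A vector with a negative component is not in $P$. For $x\geq 0$, either $y=x$ and we have an explicit representation of $x$, or else $x(A)\leq r(A)$ is a most violated rank inequality (see the end of Section 3).

The first polynomial algorithm for the problem used the ellipsoid method [8]. Cunningham's algorithm augments along lexicographically least shortest paths in an exchange digraph, and his proof must control the effect of many simultaneous exchanges on that digraph. Schrijver [14, Chapter 40] gives a shorter treatment, also based on distances in an exchange digraph. An optimal $A$ can also be found by Narayanan's rounding technique [12] or by general submodular function minimization [4, 10]. Some of these methods are faster than ours; our concern is the proof.

The simplest earlier proof known to us, and the closest to ours, is the push-relabel algorithm of Frank and Miklós [5], developed further by Quanrud [13]. It keeps a convex combination of bases and a level for each element, and it makes single exchanges between consecutive levels. The present proof is simpler in three respects. First, there are no exchanges, so one need not show that an exchange preserves a condition on fundamental circuits. Our sets are independent by construction, and we use only the elementary properties of spanning. Second, there are no pushes to count. The bound in [5] needs a division into phases and separate estimates for two kinds of push, whereas here every pass but the last raises a bounded counter. Third, $y\leq x$ holds throughout, so there are no overcovered elements to keep track of or to trim at the end.

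Several ingredients are borrowed. Our counters correspond to the labels of Goldberg and Tarjan [7]. Lemma 3.2 is the level condition of [5] expressed in terms of spans (compare [13]), and the use of an empty level to find $A$ is also taken from [5]. A sweep from the highest level downward recalls the wave method for flows [15], and closures that never shrink are used in [9]. Reordering a greedy algorithm in favour of badly served elements is a known heuristic [11]. Blikstad and Tu [1] approximate matroid intersection by rounds of price changes and greedy recomputation that favours the previous solution. What we believe to be new is the pass described in Section 2, and the fact that repeating it solves the problem exactly for real $x$.

Section 2 describes a single pass and proves its one essential property. Section 3 states the algorithm and proves the three theorems. Section 4 contains some remarks which the proof does not need.

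## 2. THE IDEA OF THE ALGORITHM

A set $X$ *spans* a set $Y$ if $r(X\cup Y)=r(X)$. We use three standard facts [16]: $X$ spans $Y$ if and only if it spans each element of $Y$; spanning is transitive; and if $X$ is independent but $X+e$ is not, then $X$ spans $e$.

Fix $x\geq 0$. A *packing* is a family $(I_i:i\in J)$ of independent sets, not necessarily distinct, with positive coefficients $\lambda_i$ of sum $1$, such that $y=\sum(\lambda_iI_i:i\in J)$ satisfies $y\leq x$. An element $e$ is *short* if $y_e<x_e$. The symbol $y$ always refers to the current sets and coefficients.

We try to improve a packing by letting the elements choose their sets one after another, each paying attention only to those which chose before it. An element keeps as many of its old places as it can, and then takes new ones if it needs them.

Precisely, a *pass* takes a packing and a linear order of $E$, and *treats* each element $e$ in that order. Let $S$ be the set of elements preceding $e$, and say that $e$ *fits* $I_i$ if $(I_i\cap S)+e$ is independent. The treatment of $e$ has two parts.

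(a) Delete $e$ from every $I_i$ which it does not fit.

(b) While $e$ is short and fits some $I_i$ not containing it, choose such an $I_i$ and put $\delta=x_e-y_e$. If $\lambda_i\leq\delta$, add $e$ to $I_i$. Otherwise *split* $I_i$ into two copies, with coefficients $\delta$ and $\lambda_i-\delta$, and add $e$ to the first copy.

A split makes $y_e=x_e$. Hence a treatment splits at most one set, and it needs just one independence test for each set. Each set present after the pass *descends*, by deletions, additions, and copying, from one set present before it.

The sets may be dependent in the middle of a pass. For example, let $M$ be the uniform matroid of rank two on $\{a,b,c\}$, and let $x=(\frac23,\frac23,\frac23)$. Take the packing consisting of $\{a,b\}$ and $\{c\}$ with coefficients $\frac23$ and $\frac13$, and the order $c,a,b$. Treating $c$ gives $\{a,b,c\},\{a,b\},\{c\}$, each with coefficient $\frac13$. Treating $a$ changes nothing. Finally $b$ is deleted from the first set and added to the third, and now $y=x$.

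**LEMMA 2.1.** *A pass transforms a packing into a packing. Let $I'$ be a member of the new packing, descended from $I$, and let $D$ be the set of elements which are short after the pass. Then for every initial segment $T$ of the order,*
$$I'\cap T\quad\text{spans}\quad (I\cup D)\cap T.$$

*Proof.* The coefficients remain positive with sum $1$, and $y\leq x$ is maintained. Apart from copying a set, the treatment of an element changes only which sets contain that element. Therefore $y_e$ does not change after $e$ is treated. For the same reason, where $S$ is the set of elements preceding $e$, the element $e$ fits the ancestor of $I'$ during its treatment if and only if $(I'\cap S)+e$ is independent.

Every element of $I'$ fitted when it was treated. Applying this to the last element of $I'$, if there is one, shows that $I'$ is independent. So we have a packing.

Now let $e\in(I\cup D)\cap T$. If $e\in I'$, there is nothing to prove. If $e\notin I'$, then $e$ did not fit. Indeed, an element of $I$ is deleted only where it does not fit, and an element of $D$ is left by (b) in every set which it fits. Thus $(I'\cap S)+e$ is dependent, so $I'\cap S$ spans $e$. Since $S\subseteq T$, so does $I'\cap T$. ∎

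## 3. THE ALGORITHM

It remains to choose the order for each pass. We let $d_e$ count the passes after which $e$ has been short, and we treat elements with larger counts first. For each integer $k\geq 0$, put
$$A_k=\{e\in E: d_e\geq k\}.$$

**ALGORITHM 3.1** (The input is $M$ and a real vector $x\geq 0$.)

*Step* 1. Begin with the packing whose only member is $\varnothing$, with coefficient $1$. Put $d_e=0$ for all $e\in E$.

*Step* 2. Order $E$ by nonincreasing $d_e$, breaking ties arbitrarily, and perform a pass.

*Step* 3. Add $1$ to $d_e$ for every short element $e$. If some short element now has $d_e<n$, go to Step 2.

*Step* 4. Let $k$ be the least nonnegative integer which is not equal to any $d_e$. Return the packing and $A=A_k$.

**LEMMA 3.2.** *After Step 1, and after each execution of Step 3, $I\cap A_k$ spans $A_{k+1}$ for every member $I$ of the packing and every $k\geq 0$.*

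*Proof.* After Step 1 the set $A_{k+1}$ is empty. Suppose that the assertion holds before an execution of Steps 2 and 3, and let primes denote the objects after it. Where $D$ is the set of short elements in Step 3, we have
$$A'_k\supseteq A_k\qquad\text{and}\qquad A'_{k+1}=A_{k+1}\cup(D\cap A_k).$$
Let $I'$ descend from $I$. Since $A_k$ is an initial segment of the order used in Step 2, Lemma 2.1 shows that $I'\cap A_k$ spans both $D\cap A_k$ and $I\cap A_k$. The latter set spans $A_{k+1}$. Hence $I'\cap A_k$ spans $A'_{k+1}$, and so does its superset $I'\cap A'_k$. ∎

*Proof of Theorem* 1.3. Every pass but the last is followed by the raising of some $d_e$ to one of the values $1,\dots,n-1$. This can happen only once for each element and each value. So there are at most $n(n-1)+1\leq n^2$ passes, and at most $n^3$ treatments.

Consider Step 4. No $d_e$ equals $k$, so $A=A_k=A_{k+1}$. By Lemma 3.2 each independent set $I_i\cap A$ spans $A$, and therefore has $r(A)$ elements. Thus
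$$y(A)=\sum(\lambda_i|I_i\cap A|: i\in J)=r(A).$$
There are only $n$ counters, so $k\leq n$. Every short element has $d_e\geq n$, and so belongs to $A$. Hence $y(E\setminus A)=x(E\setminus A)$, and $y(E)=r(A)+x(E\setminus A)$, as required.

Each treatment creates at most one new set, which proves (i). All coefficients are obtained from $1$ and the components of $x$ by additions and subtractions, which proves (ii). Each of the at most $n^3$ treatments spends one independence test, $O(1)$ arithmetic operations, and $O(n)$ other steps on each of at most $n^3+1$ sets. The remaining work is of lower order. Finally, if $x$ is rational with common denominator $q$, then every $\lambda_i$, $y_e$, and $\delta$ is a multiple of $1/q$ between $0$ and $\max(1,\max_e x_e)$. This proves (iii). ∎

*Proof of Theorems* 1.1 *and* 1.2. Every $z\in P$ satisfies $z\geq 0$ and $z(B)\leq r(B)$ for all $B\subseteq E$, because every independent set does. If also $z\leq x$, then
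$$z(E)\leq r(B)+x(E\setminus B).\tag{1}$$
For $x\geq 0$, the output $y,A$ of the algorithm gives equality in (1), and Theorem 1.2 follows. Taking $z=y$ in (1), we obtain
$$x(B)-r(B)\ \leq\ x(E)-y(E)\ =\ x(A)-r(A)\qquad\text{for all }B\subseteq E.$$
If $y=x$, then $x\in P$. Otherwise $x(E)-y(E)>0$, so the inequality $x(A)\leq r(A)$ is violated, and no rank inequality is violated by more. This proves Theorem 1.1. ∎

## 4. SOME REMARKS

### *Matroids of Small Rank*

Let $\rho=r(E)$, and replace the test $d_e<n$ in Step 3 by $d_e\leq\rho$. Then there are at most $n\rho+1$ passes. The $\rho+2$ integers $r(A_0)\geq\dots\geq r(A_{\rho+1})$ lie between $0$ and $\rho$, so in Step 4 we may choose $k\leq\rho$ with $r(A_k)=r(A_{k+1})$. Lemma 3.2 again gives $|I_i\cap A_k|=r(A_k)$, and every short element lies in $A_{\rho+1}\subseteq A_k$. Thus $A=A_k$ is optimal.

### *Sums of Matroids*

Each spanning argument above concerns one set and its descendants, so different sets may be tested in different matroids. Let $M_1,\dots,M_m$ be matroids on $E$, with rank functions $r_j$ and polytopes $P_j$, and let $a_1,\dots,a_m>0$. Begin with $m$ empty sets having coefficients $a_1,\dots,a_m$, and test the descendants of the $j$th in $M_j$. For $x\geq 0$, the same proof yields $y\leq x$ in $a_1P_1+\dots+a_mP_m$ and a set $A$ with
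$$y(E)=\sum(a_jr_j(A):1\leq j\leq m)+x(E\setminus A),$$
using at most $n^2$ passes and $n^3+m$ sets. This is the first of the two extensions in [2, Section 6]. If every $a_j$ and every $x_e$ equals $1$, no set is ever split, and we have an algorithm for matroid partition. The other applications in [2, Sections 5 and 6] are not treated here.

### *The Number of Sets*

Gijswijt and Regts [6] proved that a rational point of $P$ with common denominator $q$ is a convex combination of at most $n+1$ independent sets whose coefficients are multiples of $1/q$. So, as an existence statement for rational $x$, the bound in Theorem 1.3(i) is far from the best known. Cunningham [2, Section 7] asked for a version of his algorithm which keeps $|J|$ linear in $n$ while retaining property (ii). We have not proved such a bound for Algorithm 3.1.

## REFERENCES

1. J. BLIKSTAD AND T.-W. TU, Efficient matroid intersection via a batch-update auction algorithm, arXiv:2410.14901, 2024.
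2. W. H. CUNNINGHAM, Testing membership in matroid polyhedra, *J. Combin. Theory Ser. B* **36** (1984), 161–188.
3. J. EDMONDS, Submodular functions, matroids, and certain polyhedra, *in* "Combinatorial Structures and Their Applications" (R. K. Guy *et al.*, Eds.), pp. 69–87, Gordon & Breach, New York, 1970.
4. A. ENE AND H. L. NGUYEN, A faster strongly polynomial time algorithm for submodular function minimization, arXiv:2610.25403, 2026.
5. A. FRANK AND Z. MIKLÓS, Simple push-relabel algorithms for matroids and submodular flows, *Japan J. Indust. Appl. Math.* **29** (2012), 419–439.
6. D. GIJSWIJT AND G. REGTS, Polyhedra with the integer Carathéodory property, *J. Combin. Theory Ser. B* **102** (2012), 62–70.
7. A. V. GOLDBERG AND R. E. TARJAN, A new approach to the maximum-flow problem, *J. Assoc. Comput. Mach.* **35** (1988), 921–940.
8. M. GRÖTSCHEL, L. LOVÁSZ, AND A. SCHRIJVER, The ellipsoid method and its consequences in combinatorial optimization, *Combinatorica* **1** (1981), 169–197.
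9. J. VAN DEN HEUVEL AND S. THOMASSÉ, Cyclic orderings and cyclic arboricity of matroids, *J. Combin. Theory Ser. B* **102** (2012), 638–646.
10. S. IWATA, A fully combinatorial algorithm for submodular function minimization, *J. Combin. Theory Ser. B* **84** (2002), 203–212.
11. D. E. JOSLIN AND D. P. CLEMENTS, "Squeaky wheel" optimization, *J. Artificial Intelligence Res.* **10** (1999), 353–373.
12. H. NARAYANAN, A rounding technique for the polymatroid membership problem, *Linear Algebra Appl.* **221** (1995), 41–57.
13. K. QUANRUD, Faster exact and approximation algorithms for packing and covering matroids via push-relabel, arXiv:2303.01478, 2023.
14. A. SCHRIJVER, "Combinatorial Optimization: Polyhedra and Efficiency," Springer, Berlin, 2003.
15. R. E. TARJAN, A simple version of Karzanov's blocking flow algorithm, *Oper. Res. Lett.* **2** (1984), 265–268.
16. D. J. A. WELSH, "Matroid Theory," Academic Press, New York, 1976.
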